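# Comparing Modes Without Jumping: Dimension-Free Estimation of Random Energy-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting an Energy-Based Model (EBM) to multi-modal data requires comparing modes that do not overlap. Conditional Noise-Contrastive Estimation does so within a factor 2 of the Cramér–Rao bound, given an oracle for the data density. We show that for random energies it is enough to evaluate the energy at the $N$ data points. For every log-concave law of the energy, the log normalizing constant can be estimated with mean-squared error at most four times that of the sample mean of the energy. The same holds within each mode, which gives the relative weights of the modes. For Gaussian energies of pointwise variance at most $\sigma^2$, the optimal guarantee is exactly $\sigma^2/(1+\sqrt N)^2$, and linear parameters can be estimated within a sharp factor $1+\sigma^2$ of the Cramér–Rao bound, for every $N$. These bounds involve neither the dimension nor the barriers between modes. A guarantee on the normalizing constant survives misspecification of the law and training of the energy. Conversely, $K$ noise samples per data point, however chosen, improve the Gaussian guarantees by at most a factor $O(\log^{3/2}K)$. Our results count data points and energy evaluations, and do not bound running time.

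## 1 Introduction

An EBM specifies a density through an energy function and leaves its normalizing constant implicit. The weight of a mode depends on its mean energy, which samples reveal, and on its entropy, which they apparently do not. Estimators built on local energy differences therefore lose almost all information about the relative weights of separated modes [Koehler et al., 2023].

Yu et al. [2025] propose to recover this information by jumping between modes. They prove that Conditional Noise-Contrastive Estimation (CNCE) [Ceylan and Gutmann, 2018] comes within a factor 2 of the Cramér–Rao bound when its noise is the data distribution. In practice they replace this oracle by a kernel density estimate, for which they have no guarantee. Behind their proposal is a basic question: do the data points and their energies contain enough information to compare modes in high dimension?

For a worst-case energy they do not (Proposition 7). We show that they do on average over *any* log-concave law of the energy, including Gaussian processes, spin glasses and networks of any width with a Gaussian last layer. We determine the exact price of removing the oracle in the Gaussian case, and show that noise samples reduce it at most logarithmically. To our knowledge, these are the first guarantees for general families of multi-modal energies that need no mixing, overlap or smoothness and are polynomial in the amplitude of the energy.

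## 2 Background

**Contrastive estimation.** With oracle noise, CNCE has asymptotic error $\frac2N\operatorname{trace}(I_F^{-1})$, where $I_F$ is the Fisher information [Yu et al., 2025]. Guarantees without the oracle use other assumptions. Uehara et al. [2020] need an accurate nonparametric density estimate. Koehler et al. [2023] and Glaser et al. [2024] need isoperimetry or mixing. Qin and Risteski [2024] and Yu et al. [2026] model a whole path of noisy distributions.

**Normalizing constants.** Importance sampling needs a proposal that covers the target [Chatterjee and Diaconis, 2018, Block and Shetty, 2026]. Estimators that reuse samples from the target, such as that of Gelfand and Dey [1994], need a similar overlap. Annealing needs a well-behaved path [Guo et al., 2025]. Rates based on smoothness deteriorate with the dimension [Holzmüller and Bach, 2023]. Closest to our setting is Bayesian quadrature with a Gaussian prior on the log-integrand [Osborne et al., 2012], whose guarantees rest on approximating the integrand over the whole domain [Kanagawa and Hennig, 2019]. Ours apply even when $N$ evaluations say almost nothing about the energy at a new point.

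**Random energies.** Let $\nu$ be a finite nonzero measure on a space $\mathcal X$, and let $\phi:\mathcal X\to\mathbb R^D$ be bounded and measurable. Define

$$G_\omega(x)=\omega\cdot\phi(x),\qquad F(\omega)=\log\int e^{-G_\omega}d\nu,\qquad p_\omega=e^{-G_\omega-F(\omega)}. \tag{1}$$

Any known part of the energy is absorbed in $\nu$. The vector $\omega$ is drawn from a prior $\lambda$, and the data $x_1,\dots,x_N$ are then drawn independently from $p_\omega$. An estimator knows $\nu$, $\phi$ and $\lambda$, but has only black-box access to $G_\omega$. We call it *data-only* if it uses just the pairs $(x_i,G_\omega(x_i))$.

The number of features $D$ is arbitrary and appears in no bound. The interesting regime is $D\gg N$, for instance $D$ exponential in the dimension. On a finite space, every random energy has the form (1).

We call $\lambda$ *strongly log-concave* if its density is $e^{-\|\omega\|^2/2}$ times a log-concave function. We call $\sigma=\sup_x\|\phi(x)\|$ the *amplitude*. For $\lambda=\mathcal N(0,I)$, the energy is a Gaussian process with largest pointwise variance $\sigma^2$. We write $p[f]=\int fp\,d\nu$, and $\mathbb E$ averages over both the prior and the data.

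## 3 Comparing modes using only the data

We begin with the normalizing constant.

**Theorem 1 (Estimation error of the normalizing constant)** *Let $N\ge1$.*

*(i) If $\lambda$ is log-concave, there is a data-only estimator with*

$$\mathbb E(\hat F-F)^2\le\frac4N\,\mathbb E\operatorname{Var}_{p_\omega}(G_\omega). \tag{2}$$

*(ii) If $\lambda$ is strongly log-concave, the data-only posterior mean satisfies*

$$\mathbb E(\hat F-F)^2\le\frac{\sigma^2}{(1+\sqrt N)^2}. \tag{3}$$

*For every $N$ and $\sigma$, the right side of (3) is the supremum, over Gaussian energies of amplitude $\sigma$, of the smallest error of a data-only estimator.*

The sample mean of the energy has error $\operatorname{Var}_{p_\omega}(G_\omega)/N$. Thus (2) makes the normalizing constant as easy to estimate as the mean energy, up to a factor 4.

For example, convex energies on a convex body in $\mathbb R^d$, with $\nu$ the Lebesgue measure, have $\operatorname{Var}_{p_\omega}(G_\omega)\le d$ [Fradelizi et al., 2016]. Any log-concave prior on such energies therefore gives error $4d/N$. A Gaussian spin glass on $d$ spins has $\sigma^2=O(d)$ at any fixed temperature, so $O(d/\epsilon^2)$ samples and their energies give $F$ to additive accuracy $\epsilon$, even in the glassy phase.

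Modes can now be compared by restricting $\nu$ to each of them.

**Corollary 2 (Relative weights of modes)** *Let $A,B\subset\mathcal X$ be fixed sets of positive measure, and suppose we have $N$ samples from each of $p_\omega(\cdot|A)$ and $p_\omega(\cdot|B)$. Let $v_A,v_B$ be the expected variances of the energy under these two laws. If $\lambda$ is log-concave, a data-only estimator of $\log\frac{p_\omega(A)}{p_\omega(B)}$ has mean-squared error at most $8(v_A+v_B)/N$. If $\lambda$ is strongly log-concave, error $4\sigma^2/N$ is achievable.*

We next turn to parameter estimation. Consider the model

$$p_{\omega,\theta}(x)\propto\exp\big(-G_\omega(x)-\theta\cdot T(x)\big), \tag{4}$$

where the features $T$ are known and bounded, with nonsingular covariance under normalized $\nu$. When they indicate the modes, $\theta$ lists their relative energies. The Fisher information $I_F=\operatorname{Cov}_{p_{\omega,\theta}}(T)$ is that of an observer who knows $G_\omega$ everywhere.

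**Theorem 3 (Fisher efficiency without an oracle)** *Let $\omega$ have a strongly log-concave prior, and let $\theta$ have any independent log-concave prior. For every $N\ge1$, the data-only posterior mean satisfies*

$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{1+\sigma^2}{N}\,\mathbb E\operatorname{trace}(I_F^{-1}). \tag{5}$$

*No smaller factor is valid for all Gaussian energies and all $N$, whichever data-only estimator is used.*

*More precisely, fix a vector $v$ and put $\psi=v^\top I_F^{-1}(T-p_{\omega,\theta}[T])$. Let $s_m(x)$ be the distance from $\phi(x)$ to the span of $\phi(x_1),\dots,\phi(x_m)$. For $0\le m<N$,*

$$\mathbb E\big(v\cdot(\hat\theta-\theta)\big)^2\le\frac{\mathbb E\,v^\top I_F^{-1}v}{N}+\frac{\mathbb E\,p_{\omega,\theta}[\psi^2s_m^2]}{N-m}. \tag{6}$$

Eq. 5 is a finite-sample counterpart of the oracle bound of Yu et al. [2025], with $2$ replaced by $1+\sigma^2$. In Eq. 6, $s_m^2$ is the predictive variance of Gaussian process regression, so only the part of the energy that the data cannot predict costs anything. For a fixed model with $\mathbb E\operatorname{trace}(I_F^{-1})<\infty$, the factor can be taken to tend to $1$ as $N\to\infty$.

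The guarantee on $F$ does not need the prior to be correct.

**Theorem 4 (Misspecified prior)** *There is a data-only estimator, depending only on $\nu$, $\phi$ and $N$, with the following property. If $\omega$ has any law $\lambda'$ with $\mathrm{KL}(\lambda'\,\|\,\mathcal N(0,I))\le\kappa$, then with probability at least $0.9$,*

$$|\hat F-F|\le32\,\sigma\sqrt{(1+\kappa)/N}. \tag{7}$$

The law $\lambda'$ may be unknown and far from log-concave. A smoothing argument extends the result to energies that start from a Gaussian initialization and are then trained by an arbitrary procedure.

**Corollary 5 (Trained energies)** *There are absolute constants $C,N_0$ and a randomized data-only estimator with the following property. Let $\omega=g+h$, where $g\sim\mathcal N(0,I)$ and $h$ is any random vector, possibly depending on $g$, with $\|h\|\le R$. Given $N\ge N_0$ samples from $p_\omega$, with probability at least $0.8$,*

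$$(\hat F-F)^2\le C\,\frac{(1+\sigma^2)(1+R^2\sigma^2\log N)}{N}. \tag{8}$$

## 4 What noise samples can add

**Arbitrary noise distributions.** CNCE with $K$ noise samples per data point makes $KN$ further energy evaluations. We allow these to be placed anywhere, adaptively. This covers kernel density noise, local jumps, Markov chains and their mixtures.

**Theorem 6 (Noise helps at most logarithmically)** *There is an absolute $c>0$ such that the following holds for integers $K\ge2$, $N\ge1$ and for $\sigma^2\ge2\log K$. For some Gaussian energy of amplitude at most $\sigma$, every estimator using $N$ data points and $KN$ further evaluations has*

$$\mathbb E(\hat F-F)^2\ge\frac{c\,\sigma^2}{N\log^{3/2}K}. \tag{9}$$

*If $N$ is large enough in terms of $K$ and $\sigma$, there is also a model (4), with a scalar parameter and priors as in Theorem 3, in which every such estimator has*

$$\mathbb E(\hat\theta-\theta)^2\ge\frac{c\,\sigma^2}{\log^{3/2}K}\cdot\frac{\mathbb E I_F^{-1}}{N}. \tag{10}$$

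Matching the oracle's constant factor on all Gaussian energies thus requires $K\ge\exp(\Omega(\sigma^{4/3}))$.

**Worst-case energies.** Some assumption on the law of the energy is needed. Even a mixture of two log-concave priors can be exponentially hard.

**Proposition 7 (Two priors suffice for hardness)** *For every large enough $\sigma$, there are features of amplitude $\sigma$ and two strongly log-concave priors with the following property. Every estimator using at most $e^{\sigma^2/100}$ data points and further evaluations in total has $\mathbb E(\hat F-F)^2\ge1/5$ under one of the priors.*

## 5 Discussion

**Why the data suffice.** The negative log-likelihood has curvature $N$ times the Fisher information at every $\omega$, whatever the data. The posterior therefore obeys a variance inequality long before it concentrates near the true energy. Observing the energies also removes the directions $\phi(x_i)$ from the posterior. The gradient of $F$ is minus the mean of $\phi$ under the data distribution, so it lies within about $\sigma/\sqrt N$ of these directions.

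**Related techniques.** Gaussian priors on log-densities go back to Leonard [1978], and bounding posterior variances by the inequality of Brascamp and Lieb [1976] is standard. The case $N=0$ of (3) is the classical variance bound for free energies [Chatterjee, 2014]. Approximating a mean feature in the span of sampled features underlies kernel quadrature [Bach, 2017], and the shrinkage constant in (3) is that of Hodges and Lehmann [1950]. Nemenman et al. [2002] observed that Dirichlet priors nearly determine the entropy. The proof of (2) shows that under every log-concave prior on the energy, the remaining uncertainty in the entropy falls at the Monte Carlo rate. In contrast, worst-case entropy estimation on $M$ states needs order $M/\log M$ samples [Valiant and Valiant, 2011].

**Limitations.** Our estimators integrate over surrogate energies that are consistent with the observations. This needs no further call to the true energy, but we do not claim that it takes time polynomial in the dimension. Theorem 3 averages over $\theta$ and treats parameters that enter linearly through known features. We do not know whether the exponent $3/2$ in Theorem 6 is optimal.

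# Appendix

Appendix A describes the posterior distribution. Appendix B contains the proofs.

## A The posterior distribution

Since $\phi$ is bounded, $F$ is smooth, and

$$\nabla F=-p_\omega[\phi],\qquad h^\top\nabla^2F\,h=\operatorname{Var}_{p_\omega}(h\cdot\phi). \tag{11}$$

By Bayes' rule, the law of $\omega$ given the locations $x_1,\dots,x_N$ is proportional to

$$\exp\Big(-\sum_i\omega\cdot\phi(x_i)-NF(\omega)\Big)\lambda(d\omega). \tag{12}$$

Observing the energies $G_i=G_\omega(x_i)$ restricts $\omega$ to the affine space

$$\mathcal A=\{\omega:\omega\cdot\phi(x_i)=G_i\text{ for all }i\}.$$

Its direction space $V$ is the orthogonal complement of the $\phi(x_i)$. Let $P$ be the orthogonal projection onto $V$. The sum in (12) is constant on $\mathcal A$. For a prior with density $e^{-\|\omega\|^2/2}\rho(\omega)$, the posterior on $\mathcal A$ therefore has density proportional to

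$$\exp\big(-\|\omega\|^2/2-NF(\omega)\big)\rho(\omega). \tag{13}$$

## B Theoretical results

### B.1 Useful lemmas

**Lemma 8 (Brascamp–Lieb inequality)** *Let $\rho$ be a log-concave measure, finite on bounded sets, on a finite-dimensional affine space with direction space $V$. Let $U$ be smooth and convex, and let $\mu\propto e^{-U}\rho$ be a probability measure. Let $\Phi$ be smooth and $q\ge0$ continuous, both of at most exponential growth. If everywhere*

$$(h\cdot\nabla\Phi)^2\le q\;h^\top\nabla^2U\,h\qquad\text{for all }h\in V,$$

*then $\operatorname{Var}_\mu(\Phi)\le\mathbb E_\mu q$.*

*Proof.* For a density proportional to $e^{-W}$ with $\nabla^2W\succ0$, Brascamp and Lieb [1976, Theorem 4.1] prove that $\operatorname{Var}(\Phi)\le\mathbb E[\nabla\Phi^\top(\nabla^2W)^{-1}\nabla\Phi]$.

Suppose first that $\rho$ has compact support. Then $\rho_n=\rho*\mathcal N(0,I/n)$ has a smooth, positive, log-concave density. Apply the inequality to $W_n(z)=U(z)-\log\rho_n(z)+\|z\|^2/n$. Since $\nabla^2W_n\succ\nabla^2U$, the integrand is at most $q$. Let $n\to\infty$. Dominated convergence applies because $e^{-U}$, $\Phi$ and $q$ grow at most exponentially.

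For general $\rho$, restrict it to increasing balls, write the variance as $\frac12\iint(\Phi(z)-\Phi(z'))^2d\mu\,d\mu$, and use monotone convergence in the unnormalized integrals. □

**Lemma 9 (The data nearly span their mean)** *Let $x_1,\dots,x_N$ be independent draws from a fixed $p$, and let $\psi\in L^2(p)$. For $0\le m<N$,*

$$\mathbb E\|P\,p[\phi]\|^2\le\frac{\sigma^2}{(1+\sqrt N)^2},\qquad \mathbb E\|P\,p[\psi\phi]\|^2\le\frac{\mathbb E\,p[\psi^2s_m^2]}{N-m}.$$

*Proof.* Put $\bar\phi=\frac1N\sum_i\phi(x_i)$ and $t=\sqrt N/(1+\sqrt N)$. Since $P\bar\phi=0$,

$$\mathbb E\|Pp[\phi]\|^2\le\mathbb E\|p[\phi]-t\bar\phi\|^2=(1-t)^2\|p[\phi]\|^2+\frac{t^2}N\big(p[\|\phi\|^2]-\|p[\phi]\|^2\big).$$

The first bound follows from $(1-t)^2=t^2/N=(1+\sqrt N)^{-2}$.

For the second, let $P_m$ be the projection defined by the first $m$ points, and put $f=\psi P_m\phi$. Then $Pp[\psi\phi]=Pp[f]$, and $Pf(x_i)=0$ for every $i$. Hence

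$$\|Pp[\psi\phi]\|\le\Big\|p[f]-\frac1{N-m}\sum_{i>m}f(x_i)\Big\|.$$

Given the first $m$ points, the right side has mean square at most $p[\|f\|^2]/(N-m)$, and $\|f\|=|\psi|s_m$. □

**Lemma 10 (Many independent sites)** *Give the sites $j\in[M]$ independent marks $t_j\sim\pi$ and weights $W(t_j)>0$ of finite mean. Draw $N$ sites independently in proportion to their weights. As $M\to\infty$ with $N$ fixed, the joint law of marks and draws is within $o(1)$ in total variation of the following law: the draws are uniform distinct sites, their marks have law proportional to $W\pi$, all other marks have law $\pi$, and the marks are independent given the draws.*

*Proof.* On distinct draws, the density of the first law relative to the second is

$$\frac{M(M-1)\cdots(M-N+1)}{M^N}\Big(\frac{\mathbb E_\pi W}{M^{-1}\sum_jW(t_j)}\Big)^N.$$

Under the second law it tends to $1$ in probability, by the law of large numbers. This implies convergence in total variation. □

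We will use that the smallest mean-squared error for a target with a fixed square-integrable law is continuous under such convergence. This is clear for bounded targets, and follows in general by truncation.

### B.2 Proof of Theorem 1 and Corollary 2

**Log-concave priors.** Let $S(\omega)=F(\omega)+p_\omega[G_\omega]$, which is the entropy of $p_\omega$ relative to $\nu$. Differentiating gives $\nabla S=-\operatorname{Cov}_{p_\omega}(\phi,G_\omega)$. By Cauchy–Schwarz and (11),

$$(h\cdot\nabla S)^2\le\frac{\operatorname{Var}_{p_\omega}(G_\omega)}N\;h^\top(N\nabla^2F)h.$$

Let $\hat S=\mathbb E[S\,|\,x_1,\dots,x_N]$. Applying Lemma 8 to (12) and averaging over the data gives

$$\mathbb E(\hat S-S)^2\le\frac1N\mathbb E\operatorname{Var}_{p_\omega}(G_\omega).$$

Set $\hat F=\hat S-\frac1N\sum_iG_i$. Then

$$\hat F-F=(\hat S-S)+\Big(p_\omega[G_\omega]-\frac1N\sum_iG_i\Big).$$

The second term has mean square $\frac1N\mathbb E\operatorname{Var}_{p_\omega}(G_\omega)$. The triangle inequality in $L^2$ proves (2).

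**Strongly log-concave priors.** Apply Lemma 8 to (13), with $U=\|\omega\|^2/2+NF$, $\Phi=F$ and $q=\|P\nabla F\|^2$. Averaging over the observations gives

$$\mathbb E(\hat F-F)^2\le\mathbb E\|Pp_\omega[\phi]\|^2.$$

The right side is an expectation under the joint law of $\omega$ and the data. Conditioning on $\omega$ and applying Lemma 9 proves (3).

**Sharpness.** Take $\nu$ uniform on $[M]$ and $G(j)=a\xi+bg_j$, where $\xi,g_1,\dots,g_M$ are independent standard Gaussians and $a^2+b^2=\sigma^2$. As $M\to\infty$, we have $F+a\xi\to b^2/2$ in $L^2$. By Lemma 10, the observed energies become $a\xi-b^2+bz_i$ with independent standard Gaussian $z_i$, and the locations become uninformative. The smallest error therefore tends to $a^2b^2/(b^2+Na^2)$. For $a^2=\sigma^2/(1+\sqrt N)$, this equals $\sigma^2/(1+\sqrt N)^2$.

**Corollary 2.** The target is $F_A-F_B$, where $F_A=\log\int_Ae^{-G_\omega}d\nu$. Apply the theorem to the restrictions of $\nu$ to $A$ and to $B$, and use $(s-t)^2\le2s^2+2t^2$. □

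### B.3 Proof of Theorem 3

**Upper bound.** Write $p=p_{\omega,\theta}$, and let $F(\omega,\theta)$ be its log normalizing constant. As in (13), the posterior of $(\omega,\theta)$, with $\omega\in\mathcal A$, is a log-concave measure times $e^{-U}$, where

$$U=\|\omega\|^2/2+\sum_i\theta\cdot T(x_i)+NF(\omega,\theta).$$

In a direction $(h,u)$ with $h\in V$, the Hessian of $U$ has quadratic form $\|h\|^2+N\operatorname{Var}_p(h\cdot\phi+u\cdot T)$. The function $\psi$ is centered and satisfies $p[\psi T]=v$. Therefore

$$v\cdot u=\operatorname{Cov}_p(\psi,\,h\cdot\phi+u\cdot T)-h\cdot Pp[\psi\phi].$$

By Cauchy–Schwarz,

$$(v\cdot u)^2\le\Big(\frac{p[\psi^2]}N+\|Pp[\psi\phi]\|^2\Big)\Big(N\operatorname{Var}_p(h\cdot\phi+u\cdot T)+\|h\|^2\Big).$$

Apply Lemma 8 with $\Phi=v\cdot\theta$ and with $q$ the first factor. Its growth condition holds because the features are bounded, so $\|I_F^{-1}\|$ grows at most exponentially in $\|(\omega,\theta)\|$. Average over the observations, condition on $(\omega,\theta)$, and apply Lemma 9. Since $p[\psi^2]=v^\top I_F^{-1}v$, this proves (6).

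Taking $m=0$, using $s_0\le\sigma$ and summing over coordinate vectors $v$ proves (5). For a fixed model, the span of the sampled features eventually contains $\phi(x)$ for $p$-almost every $x$. Taking $m=\lfloor N/2\rfloor$ and using dominated convergence makes the second term of (6) equal to $o(1/N)$.

**Sharpness.** Take $\nu$ uniform on $\{\pm1\}\times[M]$, and set

$$T(s,j)=s,\qquad G(s,j)=\alpha s+bg_j.$$

Here $\alpha,\theta\sim\mathcal N(0,a^2)$ and $g_j\sim\mathcal N(0,1)$ are independent, with $a^2=N^{-1/2}$ and $b^2=\sigma^2-a^2$. Put $\eta=\theta+\alpha$. Then $\mathbb EI_F^{-1}=\mathbb E\cosh^2\eta\to1$ as $N\to\infty$.

Let $M\to\infty$ first. By Lemma 10, each observation reduces to a sign with law proportional to $e^{-\eta s}$ and an independent $\mathcal N(\alpha,b^2)$ variable. Its Fisher information for $(\eta,\alpha)$ is at most $\operatorname{diag}(1,b^{-2})$. The information of the prior is $O(\sqrt N)$.

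The inequality of Van Trees [1968] bounds the error matrix from below by the inverse of the sum of the expected Fisher information and the prior information. For $\theta=\eta-\alpha$, it gives error at least $(1+\sigma^2-o(1))/N$. □

### B.4 Proof of Theorem 4

Put $\epsilon=3.5\,\sigma/\sqrt N$. Given the observations, define on $\mathcal A$

$$\tilde F(\omega)=\inf_{\omega'\in\mathcal A}\big\{F(\omega')+\epsilon\|\omega-\omega'\|\big\}.$$

This function is either $\epsilon$-Lipschitz or identically $-\infty$, in which case we replace it by $0$. Let $\hat F$ be the posterior mean of $\tilde F$ under the prior $\mathcal N(0,I)$.

**The two functions agree at the truth.** Fix any $\omega$. The variable $\|p_\omega[\phi]-\bar\phi\|$ has mean at most $\sigma/\sqrt N$, and replacing one data point changes it by at most $2\sigma/N$. By McDiarmid's inequality, it exceeds $\epsilon$ with probability at most $e^{-2.5^2/2}<0.05$.

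Otherwise $\|P\nabla F(\omega)\|\le\epsilon$. Convexity then gives $F(\omega')\ge F(\omega)-\epsilon\|\omega-\omega'\|$ for all $\omega'\in\mathcal A$, so $\tilde F(\omega)=F(\omega)$.

**Change of prior.** Under the Gaussian prior, the negative log-density in (13) has Hessian at least $I$. Under such a measure, a centered $\epsilon$-Lipschitz function $f$ satisfies $\mathbb Ee^{tf}\le e^{t^2\epsilon^2/2}$ for all $t$ [Bakry et al., 2014, Chapter 5]. Averaging over $t\sim\mathcal N(0,1/(2\epsilon^2))$ and over the observations gives

$$\mathbb E\exp\frac{(\tilde F(\omega)-\hat F)^2}{4\epsilon^2}\le\sqrt2.$$

The data have the same law given $\omega$ under both priors, so the two joint laws have divergence at most $\kappa$. The inequality $\mathbb E_{\mu'}f\le\mathrm{KL}(\mu'\|\mu)+\log\mathbb E_\mu e^f$ now yields

$$\mathbb E_{\lambda'}(\tilde F(\omega)-\hat F)^2\le4\epsilon^2(1+\kappa).$$

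By Markov's inequality, $|\tilde F(\omega)-\hat F|\le2\epsilon\sqrt{20(1+\kappa)}$ with probability at least $0.95$. Since $7\sqrt{20}<32$, the two steps prove (7). □

### B.5 Proof of Corollary 5

**Smoothing the law.** Put $r^2=1/(4\sigma^2\log N)$. The estimator draws an independent $g'\sim\mathcal N(0,I)$ and sets $u(x)=r\,g'\cdot\phi(x)$. It can then evaluate $G_{\omega'}=G_\omega+u$ at the data, where $\omega'=\omega+rg'$.

Given $(g,h)$, the law of $\omega'$ has divergence at most $R^2/(2r^2)$ from $\mathcal N(g,r^2I)$. By convexity of the divergence,

$$\mathrm{KL}\big(\mathrm{Law}(\omega')\,\|\,\mathcal N(0,(1+r^2)I)\big)\le2R^2\sigma^2\log N.$$

After rescaling, Theorem 4 applies to $\omega'$ with squared amplitude $\sigma^2(1+r^2)\le1+\sigma^2$.

**Sampling the smoothed model.** Let $A=\{x:|u(x)|\le1\}$. Each $u(x)$ is a centered Gaussian of variance at most $1/(4\log N)$, independent of $\omega$. Hence

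$$\delta:=p_\omega\big[(1+e^{-u})\mathbf 1_{A^c}\big]$$

has mean $O(N^{-2})$, and $\delta\le N^{-3/2}$ with probability $1-o(1)$. Work on this event.

Accept each data point with probability $e^{-u(x)-1}\mathbf 1_A(x)$. The acceptance rate $\beta$ is at least $e^{-2}(1-\delta)$, so at least $\lfloor N/10\rfloor$ points are accepted with probability $1-o(1)$. They are independent draws from $p_{\omega'}(\cdot|A)$. Since $p_{\omega'}(A^c)=O(\delta)$, the first $\lfloor N/10\rfloor$ are jointly within $o(1)$ in total variation of draws from $p_{\omega'}$. Theorem 4 thus estimates $F(\omega')$ to the accuracy in (8), with probability $0.9-o(1)$.

Finally, $F(\omega)=F(\omega')-1-\log\beta+O(\delta)$. The observed acceptance frequency estimates $\log\beta$ within $O(N^{-1/2})$ with probability $0.95$. All constants are absolute, which proves (8). □

### B.6 Proof of Theorem 6

**Construction.** Put $a=\sqrt{2\log K}\ge1$, $L=\lfloor\sigma^2/a^2\rfloor$ and $M=100KN$. On $[M]^L$, let $G(x)=-a\sum_lg_{l,x_l}$ with independent standard Gaussian $g_{l,j}$. Take $\nu$ to be $e^{-La^2/2}$ times the uniform probability. Then

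$$F=\sum_{l=1}^L\log Z_l,\qquad Z_l=\sum_jw_{l,j},\qquad w_{l,j}=\frac{e^{ag_{l,j}-a^2/2}}M.$$

We strengthen each evaluation so that it reveals all $L$ terms of the energy.

Call a site $(l,j)$ *marked* if $g_{l,j}\in[a,a+1/a]$. This has probability at least $1/(12aK)$. A marked site has weight in $[w,ew]$, where $w=1/(100N)$. Call it *hidden* if it occurs in no data point and no further evaluation.

**Revealing more information.** Following James et al. [2009], introduce $\tau_l=\Gamma_l/Z_l$, where the $\Gamma_l$ are independent $\mathrm{Gamma}(N,1)$ variables. After the last evaluation, reveal the $\tau_l$, the set of marked sites, and the values at all sites that are not hidden. Let $\mathcal G$ contain this information, the data and the estimator's randomness.

The density of $\tau_l$ is proportional to $Z_l^N\tau_l^{N-1}e^{-\tau_lZ_l}$, which cancels the factor $Z_l^{-N}$ in the likelihood. The choice of evaluations depends only on revealed values. Given $\mathcal G$, the hidden weights are therefore independent. Each has the form $we^t$, where $t\in[0,1]$ has density proportional to

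$$\exp\big(-t-t^2/(2a^2)-\tau_lwe^t\big).$$

If $\tau_l\le40N$, this density is bounded above and below by absolute constants, so the weight has variance at least $c_1w^2$.

Let $H_l$ count the hidden sites in factor $l$, and let $\bar Z_l$ be the largest value of $Z_l$ compatible with $\mathcal G$. Then $\bar Z_l\le eZ_l$, and $\operatorname{Var}(\log Z_l|\mathcal G)\ge\operatorname{Var}(Z_l|\mathcal G)/\bar Z_l^2$. Hence

$$\mathbb E\operatorname{Var}(\log Z_l|\mathcal G)\ge c_2w^2\,\mathbb E\big[H_l\,\mathbf 1\{\tau_l\le40N,\ Z_l\le10\}\big]. \tag{14}$$

**Many marked sites stay hidden.** Fix $l$, drop it from the notation, and condition on site $j$ being marked. We bound five failure probabilities.

1. The sum $Y=\sum_{k\ne j}w_k\mathbf 1\{g_k\le a\}$ has mean $(1-1/M)/2$ and variance at most $w/2$. By Chebyshev's inequality, $Y<1/4$ with probability at most $0.09$.
2. When $Y\ge1/4$, site $j$ occurs in the data with probability at most $4New\le0.11$.
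3. By Markov's inequality, $Z>10$ with probability at most $(1+ew)/10\le0.11$.
4. Likewise, $\Gamma>10N$ with probability at most $0.1$. Otherwise $Y\ge1/4$ implies $\tau\le40N$.
5. Let $E_j$ be the event that $j$ is absent from the data but is later evaluated. Fix all other Gaussians, the estimator's randomness, and a data set avoiding $j$. Whether $j$ is ever evaluated does not depend on $g_j$, and the probability of this data set decreases with $g_j$. Thus
$$\Pr(E_j\,|\,j\text{ marked})\le\Pr(E_j\,|\,g_j\le0)\le2\Pr(E_j).$$
Since $\sum_j\Pr(E_j)\le KN$, the average of the left side over $j$ is at most $0.02$.

These probabilities sum to less than $1/2$. The expectation on the right of (14) is therefore at least $M/(24aK)$, and (14) is at least $c_3/(Na)$. The factors are independent given $\mathcal G$, so every estimator has error at least $c_3L/(Na)$. Since $L\ge\sigma^2/(2a^2)$, this proves (9).

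**Parameter estimation.** Add one state with $\nu$-mass $1$ and energy $0$. Let $T$ indicate $[M]^L$, and let $\theta$ be uniform on $[-2,2]$. The log-odds of $[M]^L$ are $F-\theta$, so $I_F^{-1}=2+e^{F-\theta}+e^{\theta-F}$.

Fix $K,\sigma$ and let $N\to\infty$. Each $Z_l$ is an average of $M$ independent lognormal variables of mean one. Thus $\mathbb E(Z_l-1)^8=O(N^{-4})$, and all negative moments of $Z_l$ are bounded by Jensen's inequality. Using $|\log z|\le|z-1|(1+1/z)$, we obtain

$$\mathbb EF^4=O(N^{-2}),\qquad\mathbb EI_F^{-1}\to2+\sinh2<6.$$

We turn an estimator $\hat\theta$ into an estimator of $F$. Draw $\eta$ uniformly from $[-1,1]$. Keep each data point with log-odds $\eta$, and otherwise replace it by the added state. This produces data from (4) with $\theta=F-\eta$. Output $\hat\theta+\eta$, clipped to $[-1,1]$.

When $|F|\le1$, the simulated density of $\theta$ given the energy is at most twice its prior density. When $|F|>1$, the squared error is at most $4F^4$. Hence

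$$\mathbb E(\hat F-F)^2\le2\,\mathbb E(\hat\theta-\theta)^2+O(N^{-2}).$$

Together with (9), this proves (10) after decreasing $c$. □

### B.7 Proof of Proposition 7

Take $\nu$ uniform on $[M]$ and $G_\omega(j)=-\sigma\omega_j$. For large $\sigma$, choose a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi''|\le1$ that equals $0$ below $\sigma/8$ and $1$ above $\sigma/4$. Under prior $b\in\{0,1\}$, let the $\omega_j$ be independent with density $\pi_b(t)\propto e^{-t^2+b\chi(t)}$. Both priors are strongly log-concave.

The laws $\pi_0$ and $\pi_1$ put all but $O(e^{-\sigma^2/64})$ of their mass below $\sigma/8$, where they are proportional. Their tilts by $e^{\sigma t}$ put all but $O(e^{-\sigma^2/16})$ of their mass above $\sigma/4$, where they are again proportional. Both pairs are therefore within $O(e^{-\sigma^2/64})$ in total variation, while

$$\log\mathbb E_{\pi_1}e^{\sigma t}-\log\mathbb E_{\pi_0}e^{\sigma t}=1+O(e^{-\sigma^2/64}).$$

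Let $M\to\infty$. Under prior $b$, $F$ converges in probability to $\log\mathbb E_{\pi_b}e^{\sigma t}$. By Lemma 10, the data have independent tilted marks, and each evaluation at a new site returns an independent mark of law $\pi_b$. With at most $e^{\sigma^2/100}$ observations, the two transcripts are within $o(1)$ in total variation as $\sigma\to\infty$, while the two targets differ by $1+o(1)$. The average of the two mean-squared errors is therefore at least $1/4-o(1)$. Taking $\sigma$ and then $M$ large proves the claim. □
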